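# The Limits of Regularizing the Augmented Primal-Dual Function of a Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented primal-dual method of Jarre and Rendl solves a semidefinite program by minimizing the squared distance to the cone over an affine set. At a unique, strictly complementary solution, adding the squared commutator $\|XS-SX\|^2$ turns quartic growth of this function into quadratic growth. We study what regularization achieves when strict complementarity is dropped, keeping strict feasibility of both programs and uniqueness of the primal-dual solution. Let $2p$ and $2q$ be the growth exponents before and after the commutator is added. We prove that $(p,q)$ is one of $(1,1)$, $(2,1)$, $(2,2)$, or a rational pair with $3\le q\le p\le q+1$. We give a program for each of these pairs, except for those with $q=3<p$, which we leave open. On no such program does a nonnegative $C^4$ function vanishing on complementary pairs give a smaller exponent than the commutator. The corresponding statement for $C^3$ is false. Among regularizers bounded by a multiple of the squared distance to the complementary pairs, the best exponent is exactly $2\max\{1,p-1\}$.

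**Key words.** Semidefinite program, augmented primal-dual function, strict complementarity, error bound.

## 1 Introduction

We examine how far the regularization of Jarre and Rendl [10] can be improved. Their augmented primal-dual function (apd-function) is convex and cheap to evaluate, but it may grow only like the fourth power of the distance to the solution. They add the term $\|XS-SX\|^2$, and the estimate behind their Lemma 1 says that the sum grows quadratically. This requires strict feasibility and a unique, strictly complementary solution. In the present paper we keep strict feasibility and uniqueness, and drop strict complementarity.

Write $2p$ for the growth exponent of the apd-function and $2q$ for that of its regularization. The example in [10] has $(p,q)=(2,1)$, and one might hope that the exponent is halved in general. We show that $q\ge p-1$ always holds, and that the gain can be zero. More precisely, $(p,q)$ is a rational point of

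$$\mathcal R:=\{(1,1),\,(2,1),\,(2,2)\}\ \cup\ \{(p,q)\mid 3\le q\le p\le q+1\}$$

(Theorem 3). Conversely, every rational point of $\mathcal R$ outside the segment $q=3<p\le 4$ occurs (Theorem 4). Thus $\mathcal R$ is exactly the closure of the set of possible pairs.

These limits are not due to a poor choice of the regularizing term. Near the solution, every nonnegative $C^4$ function that vanishes on complementary pairs is bounded on the affine set by a multiple of the function of Jarre and Rendl (Theorem 1). So the commutator gives the best exponent among such terms on each individual program. A $C^3$ term can do strictly better. For terms bounded by a multiple of the squared distance to the complementary pairs, which include all terms with a Lipschitz gradient, the best exponent is $2\max\{1,p-1\}$ (Theorem 2).

The unregularized exponent has been studied extensively. Sturm [15] bounds it by means of the singularity degree. Consequences for alternating projections, central paths and forward errors are given in [7, 14] and in recent work of Pataki [12]. Central paths without strict complementarity are analyzed in [2, 3, 8], and merit functions for semidefinite complementarity in [16]. Linear error bounds for residuals of the optimality conditions are known under strict complementarity [1, 5] and under second order conditions [4, 9]. The case $p\le2$ of Theorem 2 is essentially contained in the latter results. It is also well known that smooth reformulations of complementarity become singular when strict complementarity fails. To our knowledge, the optimality of the commutator, the exact exponent in Theorem 2 for $p>2$, and the description of the pairs $(p,q)$ are new.

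## 2 Semidefinite programs

Let $\mathcal S^l$, $l\ge2$, be the space of real symmetric $l\times l$ matrices, with inner product $X\bullet S=\operatorname{trace}(XS)$. All matrix norms are Frobenius norms, and $d$ denotes the distance to a set. For a subspace $\mathcal L\subset\mathcal S^l$ and $B,C\in\mathcal S^l$ consider

$$(P)\qquad \text{minimize } C\bullet X \ \mid\ X\in\mathcal L+B,\quad X\succeq0,$$

$$(D)\qquad \text{minimize } B\bullet S \ \mid\ S\in\mathcal L^\perp+C,\quad S\succeq0.$$

We write $Z=(X,S)$ and use the sets

$$\boldsymbol A_1:=(\mathcal L+B)\times(\mathcal L^\perp+C),\qquad \boldsymbol A:=\{Z\in\boldsymbol A_1\mid X\bullet S=0\},$$

$$\boldsymbol C:=\{Z\mid X,S\succeq0\},\qquad \boldsymbol F:=\boldsymbol A_1\cap\boldsymbol C,\qquad \boldsymbol G:=\{Z\in\boldsymbol C\mid XS=0\}.$$

Thus $\boldsymbol F$ consists of the feasible pairs and $\boldsymbol G$ of the complementary pairs.

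Two standard facts hold when both programs are strictly feasible [8, 11]. Optimal pairs exist and are the points of $\boldsymbol A\cap\boldsymbol C=\boldsymbol A_1\cap\boldsymbol G$. For each $\mu>0$ there is a unique central point $Z(\mu)\in\boldsymbol F$ with $X(\mu)S(\mu)=\mu I$.

**Assumption 1** *The set $\boldsymbol A_1$ contains a pair $\mathring Z$ of positive definite matrices, and the optimal pair $Z^*=(X^*,S^*)$ is unique.*

This assumption is in force in Sections 2–5. Any two points of $\boldsymbol A_1$ satisfy

$$(X-X')\bullet(S-S')=0. \tag{1}$$

Taking $Z'=Z^*$ gives

$$X\bullet S=\gamma(Z):=S^*\bullet X+X^*\bullet S\qquad\text{for } Z\in\boldsymbol A_1. \tag{2}$$

Hence $\boldsymbol A$ is a hyperplane in $\boldsymbol A_1$. Taking $Z'=\mathring Z$ shows that the sets

$$\boldsymbol F(\mu):=\{Z\in\boldsymbol F\mid X\bullet S\le\mu\}$$

are compact.

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the program and on the functions under discussion.

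**Remark 1** *For $Z$ in a bounded subset of $\boldsymbol A_1$,*

$$d(Z,\boldsymbol F)\lesssim d(Z,\boldsymbol C)\qquad\text{and}\qquad d(Z,\boldsymbol A)\lesssim|X\bullet S|.$$

**Proof.** Choose $\lambda>0$ with $\mathring X,\mathring S\succeq\lambda I$, and let $\tau=d(Z,\boldsymbol C)/\lambda$. Then $(Z+\tau\mathring Z)/(1+\tau)\in\boldsymbol F$. By (2), the point $Z-\gamma(Z)(\mathring Z-Z^*)/\gamma(\mathring Z)$ lies in $\boldsymbol A$. □

## 3 Measuring the growth

The apd-function and its regularization in [10] are

$$\tilde\phi(Z):=\tfrac12 d(Z,\boldsymbol C)^2,\qquad \Psi(Z):=\tilde\phi(Z)+\|XS-SX\|^2\qquad\text{for } Z\in\boldsymbol A.$$

For a nonnegative function $F$, let the *order* $\operatorname{ord}F$ be the infimum of all $r>0$ such that

$$F(Z)\gtrsim\|Z-Z^*\|^{2r}\qquad\text{for } Z\in\boldsymbol A\text{ near }Z^*.$$

Order 1 corresponds to quadratic growth. Put

$$p:=\operatorname{ord}\tilde\phi,\qquad q:=\operatorname{ord}\Psi.$$

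Since $\tilde\phi\le\Psi\lesssim\|Z-Z^*\|^2$ near $Z^*$, we have $1\le q\le p$. A positive weight on the commutator does not change $q$. By the next lemma, neither does the use of $\|XS\|^2$, the term chosen for the experiments in [10].

**Lemma 1** *On bounded subsets of $\boldsymbol A$ we have $\Psi(Z)\asymp d(Z,\boldsymbol C)^2+\|XS\|^2$.*

**Proof.** The upper bound on $\Psi$ is clear. Let $\epsilon=d(Z,\boldsymbol C)$, let $(X_+,S_+)$ be the projection of $Z$ onto $\boldsymbol C$, and let $N=X_+S_+$. Then $N=XS+O(\epsilon)$ and $\operatorname{trace}N=O(\epsilon)$. The eigenvalues of $N$ are real and nonnegative, so

$$\|N\|^2=\tfrac12\|N-N^T\|^2+\operatorname{trace}(N^2)\le\tfrac12\|N-N^T\|^2+(\operatorname{trace}N)^2\lesssim\Psi(Z).\qquad\square$$

We repeatedly use the following fact, see [6]. A semialgebraic function $g:(0,\epsilon)\to(0,\infty)$ satisfies

$$g(\mu)=c\mu^a(1+o(1))\quad\text{as }\mu\downarrow0,\qquad\text{with } c>0,\ a\in\mathbb Q. \tag{3}$$

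It lets us read off both orders from the feasible set. Define

$$w(\mu):=\max_{Z\in\boldsymbol F(\mu)}\|Z-Z^*\|,\qquad \rho(\mu):=\max\{\|Z-Z^*\|\mid Z\in\boldsymbol F,\ \|XS\|\le\mu\}.$$

The second maximum exists because $X\bullet S\le\sqrt l\,\|XS\|$.

**Lemma 2** *The orders $p$ and $q$ are rational, and $w(\mu)\asymp\mu^{1/p}$ and $\rho(\mu)\asymp\mu^{1/q}$ as $\mu\downarrow0$.*

**Proof.** The function $\rho$ is semialgebraic. It tends to zero by compactness and uniqueness. The segment from $Z^*$ to $\mathring Z$ shows that $\rho(\mu)\gtrsim\mu$. By (3), $\rho(\mu)\asymp\mu^a$ for a rational $a\in(0,1]$.

Let $Z\in\boldsymbol A$ be near $Z^*$, and let $\epsilon=\Psi(Z)^{1/2}$. Remark 1 and Lemma 1 give $Z'\in\boldsymbol F$ with $\|Z-Z'\|\lesssim\epsilon$ and $\|X'S'\|\lesssim\epsilon$. Hence $\|Z-Z^*\|\lesssim\epsilon^a$, and $q\le1/a$. If $a=1$, then $q=1$.

If $a<1$, use Remark 1 to move a maximizer for $\rho(\mu)$ by $O(\mu)$ into $\boldsymbol A$. The new point has distance $\asymp\mu^a$ from $Z^*$ and satisfies $\Psi=O(\mu^2)$. Hence $q\ge1/a$.

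The argument for $w$ is the same, with $\tilde\phi$ and $X\bullet S$ in place of $\Psi$ and $\|XS\|$. □

## 4 Regularizing the apd-function

By a *regularizer* we mean a nonnegative function $f$, defined on a neighborhood of $Z^*$ in $\mathcal S^l\times\mathcal S^l$, that vanishes at all points of $\boldsymbol G$ in this neighborhood.

A regularizer may depend on the data in any way. For instance, let $F(Z,u)\ge0$ be a merit function for the programs with affine set $\boldsymbol A_1+u$, where $u\in\mathcal L^\perp\times\mathcal L$. Suppose that it vanishes whenever $Z$ is optimal for these programs. Each $Z$ lies in $\boldsymbol A_1+u(Z)$ for exactly one $u(Z)$, and $u(Z)$ is affine in $Z$. So $F(Z,u(Z))$ is a regularizer that is as smooth as $F$ and equals $F(Z,0)$ on $\boldsymbol A$.

### 4.1 Smooth regularizers

**Theorem 1** *Every regularizer $f$ of class $C^4$ satisfies*

$$f(Z)\lesssim\|XS\|^2+d(Z,\boldsymbol C)^2\qquad\text{for all } Z \text{ near } Z^*. \tag{4}$$

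*Consequently $\tilde\phi+f\lesssim\Psi$ on $\boldsymbol A$ near $Z^*$, and $\operatorname{ord}(\tilde\phi+f)\ge q$.*

A Taylor expansion at the nearest point of $\boldsymbol G$ does not suffice for (4), since $d(Z,\boldsymbol G)$ can be of size $\|XS\|^{1/2}$. We use a different complementary pair for each eigenvalue of $X$.

**Proof.** After multiplication by a smooth cutoff function, $f$ is defined everywhere and has compact support. Its derivatives up to order four are then bounded. All points of $\boldsymbol G$ minimize $f$, so $\nabla f=0$ on $\boldsymbol G$.

Let $\Lambda>0$ be a Lipschitz constant of $\nabla f$. From $f(Z-\nabla f(Z)/\Lambda)\ge0$ we get $\|\nabla f(Z)\|^2\le2\Lambda f(Z)$. Therefore $f(Z)\le 2f(Z')+\Lambda\|Z-Z'\|^2$ for all $Z,Z'$. It thus suffices to prove (4) for $Z$ in a bounded subset of $\boldsymbol C$.

Put $\delta=\|XS\|$. Write $X=\sum_{i=1}^r x_iE_i$ with $x_1\ge\dots\ge x_r>0$ and $E_i=u_iu_i^T$, where the $u_i$ are orthonormal. Set

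$$X_i:=\sum_{m\le i}x_mE_m,\qquad P_i:=\sum_{m\le i}E_m,\qquad S_i:=(I-P_i)S(I-P_i).$$

We have $\delta^2=\sum_m x_m^2\|Su_m\|^2\ge x_i^2\|P_iS\|^2$ and $S-S_i=P_iS+(I-P_i)SP_i$. Hence

$$\|S-S_i\|\le2\delta/x_i. \tag{5}$$

If $Y$ is a nonnegative combination of $E_1,\dots,E_i$, then $(Y,S_i)\in\boldsymbol G$, and so

$$\nabla f(Y,S_i)=0. \tag{6}$$

Now let $Y$ run along the polygon $0=X_0,X_1,\dots,X_r=X$, and consider

$$f(Y,S)+D_Xf(Y,S)[X-Y].$$

This quantity starts at zero, because $(0,S)\in\boldsymbol G$, and it ends at $f(X,S)$. Along the edge $Y=X_{i-1}+\tau E_i$ its derivative is $D_X^2f(Y,S)[E_i,X-Y]$. With

$$H_{im}(\tau,W):=D^2_Xf(X_{i-1}+\tau E_i,W)[E_i,E_m]$$

we obtain

$$f(X,S)=\sum_{i=1}^r\int_0^{x_i}\Big((x_i-\tau)H_{ii}(\tau,S)+\sum_{m>i}x_mH_{im}(\tau,S)\Big)\,d\tau. \tag{7}$$

Fix $i\le m$ and $\tau\in[0,x_i]$. Write $Y=X_{i-1}+\tau E_i$ and $H=H_{im}(\tau,\cdot)$. The second derivatives of $H$ are bounded by a constant that depends only on $f$.

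By (6), $\nabla f(Y+\sigma E_i,S_i)=0$ for all $\sigma\ge0$. Differentiating in $\sigma$ gives $H(S_i)=0$. Also by (6), $\nabla_Sf(Y+\sigma E_i+\sigma'E_m,S_m)=0$ for all $\sigma,\sigma'\ge0$. Differentiating in $\sigma$ and $\sigma'$ gives $\nabla H(S_m)=0$.

By (5) and $x_i\ge x_m$, the segment from $S_i$ to $S$ stays within distance $4\delta/x_m$ of $S_m$. So $\|\nabla H\|\lesssim\delta/x_m$ on this segment. Its length is at most $2\delta/x_i$, and hence

$$|H_{im}(\tau,S)|\lesssim\frac{\delta^2}{x_ix_m}.$$

Substituting into (7) gives $f(X,S)\lesssim\delta^2$, which proves (4). The remaining statements follow from Lemma 1. □

**Discussion:** Section 7.3 of [10] suggests replacing $(X,S)$ with $(MXM^T,M^{-T}SM^{-1})$, or using the term $\|MXS\tilde M\|^2$, for nonsingular $M,\tilde M$. The first change multiplies $\tilde\phi$ by bounded factors, and both lead to polynomial regularizers. By Theorem 1, no fixed choice of these matrices lowers the order.

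### 4.2 Nonsmooth regularizers

We now require only that

$$f(Z)\lesssim d(Z,\boldsymbol G)^2\qquad\text{near } Z^*. \tag{8}$$

This holds for every regularizer with a Lipschitz gradient. It also holds for the squared norm of every Lipschitz map that vanishes on $\boldsymbol G$. Let $W_+$ denote the projection of $W$ onto the semidefinite cone.

**Theorem 2** *Every regularizer with property (8) satisfies*

$$\operatorname{ord}(\tilde\phi+f)\ge\max\{1,p-1\}.$$

*Equality holds for $f(Z)=\|X-(X-S)_+\|^2$. In particular, $q\ge p-1$.*

The lower bound uses the familiar device of tilting the objective. The upper bound uses a doubling argument of the kind known from Zygmund's work on second differences [17].

**Proof.** For small $u\in\mathcal L^\perp\times\mathcal L$, the set $\boldsymbol A_1+u$ contains the positive definite pair $\mathring Z+u$. So $\boldsymbol G\cap(\boldsymbol A_1+u)$ is nonempty. Identity (1), applied in $\boldsymbol A_1+u$ with $Z'=\mathring Z+u$, bounds these sets uniformly. Hence

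$$\nu(\delta):=\max\{\|Z-Z^*\|\mid Z\in\boldsymbol G,\ d(Z,\boldsymbol A_1)\le\delta\}$$

is defined for small $\delta$, tends to zero, and satisfies $\nu(\delta)\ge\delta$. By (3), $\nu(\delta)=c\delta^a(1+o(1))$ with $0<a\le1$.

**Claim:** $1/a=\max\{1,p-1\}$.

Suppose first that $p>2$, and let $\bar Z$ be a maximizer for $w(\mu)$. By the symmetry between $(P)$ and $(D)$ we may assume $t:=\|\bar X-X^*\|\ge w(\mu)/2$. Put $U=(\bar X-X^*)/t\in\mathcal L$ and $\delta=2\mu/t$. Then $t\asymp\mu^{1/p}$ and $\delta\asymp\mu^{1-1/p}$.

Choose $Z\in\boldsymbol G\cap(\boldsymbol A_1+(0,-\delta U))$. Its component $X$ minimizes $(S^*-\delta U)\bullet X$ over the feasible set of $(P)$. Thus

$$-\delta\,U\bullet(X-X^*)\le(S^*-\delta U)\bullet(X-X^*)\le(S^*-\delta U)\bullet(\bar X-X^*)\le\mu-\delta t=-\delta t/2.$$

It follows that $\nu(\delta)\ge t/2$. So $a\le1/(p-1)<1$ whenever $p>2$.

Suppose next that $a<1$. For $Z\in\boldsymbol G$ we have $\gamma(Z)=-(X-X^*)\bullet(S-S^*)$. Splitting both factors into their components in $\mathcal L$ and $\mathcal L^\perp$ gives

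$$\gamma(Z)\le d(Z,\boldsymbol A_1)\,\|Z-Z^*\|.$$

Let $Z\in\boldsymbol A_1+u$ be a maximizer for $\nu(\delta)$, where $u\in\mathcal L^\perp\times\mathcal L$ and $\|u\|\le\delta$. Choose $Z'\in\boldsymbol G\cap(\boldsymbol A_1-2u)$. Then $\bar Z=(2Z+Z')/3$ lies in $\boldsymbol F$, and $\gamma(\bar Z)\le2\delta\nu(2\delta)$. Since $2(Z-Z^*)=3(\bar Z-Z^*)-(Z'-Z^*)$,

$$2\nu(\delta)-\nu(2\delta)\le3w\big(2\delta\nu(2\delta)\big).$$

As $a<1$, the left side is $\asymp\delta^a$. The right side is $\asymp\delta^{(1+a)/p}$. Hence $p-1\ge1/a>1$. The two implications together prove the claim.

If $Z\in\boldsymbol A$ is near $Z^*$ and $\delta=d(Z,\boldsymbol G)$, then

$$\|Z-Z^*\|\le\delta+\nu(\delta)\lesssim d(Z,\boldsymbol G)^a. \tag{9}$$

Conversely, a maximizer for $\nu(\delta)$ lies within $O(\delta)$ of $\boldsymbol A$: project it onto $\boldsymbol A_1$ and apply Remark 1. As in Lemma 2, it follows that $d(\cdot,\boldsymbol G)^2$ has order $1/a$. Since $\boldsymbol G\subset\boldsymbol C$, property (8) gives $\tilde\phi+f\lesssim d(\cdot,\boldsymbol G)^2$. This proves the lower bound.

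Finally, $R(Z):=X-(X-S)_+$ is Lipschitz and vanishes on $\boldsymbol G$. Moreover,

$$(X-R,\,S-R)=\big((X-S)_+,\,(S-X)_+\big)\in\boldsymbol G.$$

So $\|R(Z)\|\asymp d(Z,\boldsymbol G)$, and $f=\|R\|^2$ attains the bound. □

## 5 The possible orders

So far we know that $p-1\le q\le p$. The semidefinite cone imposes further restrictions.

**Theorem 3** *Under Assumption 1, $(p,q)$ is a rational point of $\mathcal R$. More precisely:*

1. *If $X^*+S^*\succ0$, then $q=1$. In this case $p=1$ if $X^*$ or $S^*$ is zero, and $p=2$ otherwise.*
2. *If $X^*+S^*$ is singular, then either $p=q=2$ or $3\le q\le p\le q+1$.*

The statement $q=1$ in part 1 is the growth estimate of [10]. We include a short proof along the lines of [1].

**Proof.** Let $V_1$ be the range of $X^*$, let $V_3$ be the range of $S^*$, and let $V_2=(V_1+V_3)^\perp$. We partition all matrices accordingly. By (2) and semidefiniteness, the points of $\boldsymbol F(l\mu)$ satisfy

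$$X_{33},\,S_{11}=O(\mu),\qquad X_{13},\,X_{23},\,S_{12},\,S_{13}=O(\sqrt\mu). \tag{10}$$

*Part 1.* Here $V_2=\{0\}$. If $D\in\mathcal L$ has zero third block row, then $X^*+tD$ is optimal for small $|t|$, and so $D=0$. Thus a matrix in $\mathcal L$ is determined linearly by its third block row. Likewise, a matrix in $\mathcal L^\perp$ is determined by its first block row. By (10) and Lemma 2 we get $p\le2$, and $p=1$ if $V_1$ or $V_3$ is trivial.

If both are nontrivial, a dimension count gives a nonzero $(D,D')\in\mathcal L\times\mathcal L^\perp$ with $D_{33}=0$ and $D'_{11}=0$. The points $Z^*+t(D,D')$ lie in $\boldsymbol A$. Taking Schur complements shows that their distance to $\boldsymbol C$ is $O(t^2)$. Hence $p=2$.

Suppose that $q>1$. Take maximizers $Z$ for $\rho(\mu)$ and let $\mu\downarrow0$. A limit point $(D,D')\in\mathcal L\times\mathcal L^\perp$ of $(Z-Z^*)/\rho(\mu)$ has norm one and satisfies $DS^*+X^*D'=0$. This means

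$$D_{33}=0,\qquad D'_{11}=0,\qquad D'_{13}=-(X^*_{11})^{-1}D_{13}S^*_{33}.$$

Then

$$0=D\bullet D'=-2\operatorname{trace}\big(D_{13}^T(X_{11}^*)^{-1}D_{13}S_{33}^*\big),$$

so $D_{13}=D'_{13}=0$. Hence $D=D'=0$, a contradiction.

*Part 2.* Here $V_2\neq\{0\}$. The central path is semialgebraic, so (3) gives exponents $\alpha,\beta$ with

$$\|X(\mu)_{22}\|\asymp\mu^\alpha,\qquad\|S(\mu)_{22}\|\asymp\mu^\beta.$$

We have $\|Z(\mu)-Z^*\|\le\rho(\sqrt l\,\mu)$. For a unit vector $v\in V_2$, the Cauchy–Schwarz inequality gives $(v^TX(\mu)v)(v^TS(\mu)v)\ge\mu$. Therefore

$$\alpha\ge1/q,\qquad\beta\ge1/q,\qquad\alpha+\beta\le1. \tag{11}$$

In particular $q\ge2$.

For $Z\in\boldsymbol F(l\mu)$, apply (2) to the pair $(X,S(\mu))$. This gives $X\bullet S(\mu)\le2l\mu$, that is, $\operatorname{trace}(X(\mu)^{-1}X)\le2l$. We obtain the standard bound

$$X\preceq2l\,X(\mu)\qquad\text{for } Z\in\boldsymbol F(l\mu). \tag{12}$$

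**Claim:** Let $D\in\mathcal L$ have zero third block row, and let $D_{22}\succeq0$. Then there is $c>0$ such that, for small $\mu$,

$$\big(X(\mu)+c\mu^{(1-\beta)/2}D,\ S^*\big)\in\boldsymbol F(l\mu). \tag{13}$$

Since $S^*\bullet D=0$, only semidefiniteness has to be checked. Let $\hat D$ be $D$ with its block $D_{22}$ replaced by zero. Then $D\succeq\hat D$, and $\hat D$ is a finite sum of matrices $uv^T+vu^T$ with $u\in V_1$ and $v\in V_1+V_2$. For such vectors,

$$\|X(\mu)^{-1/2}u\|^2=\frac{u^TS(\mu)u}{\mu}=O(1),\qquad\|X(\mu)^{-1/2}v\|^2=\frac{v^TS(\mu)v}{\mu}=O(\mu^{\beta-1}).$$

So $\|X(\mu)^{-1/2}\hat DX(\mu)^{-1/2}\|=O(\mu^{(\beta-1)/2})$, and the claim follows.

*Case $\min\{\alpha,\beta\}<1/2$.* By symmetry assume $\alpha<1/2$. Let $\pi$ be the linear map that replaces the blocks $11$, $12$ and $21$ by zero. The matrices $\pi(X(\mu)-X^*)/\mu^\alpha$ lie in the subspace $\pi(\mathcal L)$. By (10) they are bounded, and their third block rows tend to zero. A limit point has the form $\pi(D)$, where $D$ is as in the claim and $D_{22}\ne0$.

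Comparing the blocks $22$ in (12) and (13) gives $\mu^{(1-\beta)/2}\lesssim\mu^\alpha$. Together with (11),

$$3/q\le2\alpha+\beta\le1.$$

Hence $q\ge3$.

*Case $\alpha=\beta=1/2$.* If $p\le2$, then $p=q=2$. Suppose that $p>2$. Take maximizers $Z$ for $w(\mu)$ and a limit point $(D,D')$ of $(Z-Z^*)/w(\mu)$. By symmetry assume $D\ne0$.

By (10) and (12), the block $X_{22}$ and the third block row of $X$ are $O(\sqrt\mu)=o(w(\mu))$. So the claim applies to $D$. Both $X(\mu)$ and $X(\mu)+c\mu^{1/4}D$ then lie within $w(l\mu)$ of $X^*$. This forces $p\ge4$, and Theorem 2 gives $q\ge3$.

By (11) there are no other cases. The bound $p\le q+1$ is part of Theorem 2. □

**Simple example:** Let $l=3$, and let $\boldsymbol A_1$ consist of the pairs

$$X=\begin{pmatrix}1&0&x\\0&2x&y\\x&y&z\end{pmatrix},\qquad S=\begin{pmatrix}a&b&-s\\b&s&0\\-s&0&1\end{pmatrix}.$$

The choice $x=s=1$, $y=b=0$, $z=a=2$ is strictly feasible, and $X\bullet S=a+z$. On $\boldsymbol F(\mu)$ the $2\times2$ minors show that all six parameters are $O(\sqrt\mu)$. So the solution is unique and $p\le2$. Since $X^*+S^*=\operatorname{diag}(1,0,1)$ is singular, $p=q=2$. By Theorem 1, the exponent 4 survives every $C^4$ regularization.

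**Remark 2** *In this example there is a $C^3$ regularizer $f$ with $\operatorname{ord}(\tilde\phi+f)\le7/4$. Thus Theorem 1 is false for $C^3$.*

**Proof.** Near $Z^*$, the eigenvalues of $X-S$ are simple and close to $1,0,-1$. Express $X$ and $S$ in a corresponding orthonormal eigenbasis, and let $\xi,\sigma$ be their middle diagonal entries. These are analytic functions of $Z$, and $\xi\sigma=0$ on $\boldsymbol G$. Put

$$f(Z):=\|XS\|^2+\frac{\xi^2\sigma^2}{(\xi^2+\sigma^2)^{1/4}},$$

where the fraction is zero for $\xi=\sigma=0$. The fraction is homogeneous of degree $7/2$ and smooth away from the origin. So $f$ is a $C^3$ regularizer.

We have $X(X-S)-(X-S)X=SX-XS$. Hence, in the eigenbasis, the off-diagonal entries of $X$ are $O(\|XS\|)$, and they equal those of $S$. It follows that $S_{11}$ and $X_{33}$ are $O(\|XS\|)$ as well. Therefore, on $\boldsymbol A$ near $Z^*$,

$$d(Z,\boldsymbol G)\lesssim\|XS\|+d(Z,\boldsymbol C)+\min\{|\xi|,|\sigma|\}\lesssim\big(\tilde\phi(Z)+f(Z)\big)^{2/7}.$$

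Since $p=2$, inequality (9) holds with exponent one, and the assertion follows. □

## 6 Programs with prescribed orders

**Theorem 4** *Let $(p,q)$ be a rational point of $\mathcal R$ that does not satisfy $q=3<p$. Then there is a pair of semidefinite programs satisfying Assumption 1 with $\operatorname{ord}\tilde\phi=p$ and $\operatorname{ord}\Psi=q$.*

For $(1,1)$ take $\mathcal L=\mathcal S^l$ and $C=I$. For $(2,1)$ take the $2\times2$ example in Section 5 of [10]. For $(2,2)$ take the example above. The rest of this section proves the theorem for rational $3\le q\le p\le q+1$ with $q>3$ or $p=q$.

As in Sturm's example [15], we tie diagonal entries to off-diagonal entries. The indices form a mediated set in the sense of Reznick [13]: each index other than the endpoints is the midpoint of two others. This part of the program produces the exponent $1/q$. One additional entry $\xi$ has the exponent $1/p$, and the main task is to show that $\|XS\|$ controls it.

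### 6.1 The construction

Choose a positive integer $M$ such that

$$k:=M/q\qquad\text{and}\qquad h:=2M/p$$

are integers. Then $k<h\le2k\le M-k$. Put $j:=M-2k$ and $J:=\{k,k+1,\dots,M-k\}$. Rows and columns are indexed by $\{*,0\}\cup J\cup\{M\}$, where $*$ is an extra symbol. For $i\in J$ define

$$(i^-,i^+):=\begin{cases}(0,\,2k)&\text{if } i=k,\\(i-1,\,i+1)&\text{if } k<i<M-k,\\(j,\,M)&\text{if } i=M-k.\end{cases}$$

In each case $i^-+i^+=2i$.

The primal objective is $X_{MM}$. The primal affine set consists of the symmetric matrices with the following entries:

- $X_{**}=X_{00}=1$;
- for $i\in J$, the entry $X_{ii}$ is free and $X_{i^-i^+}=X_{ii}/6$;
- the entry $\xi:=X_{*h}$ is free;
- the entries $X_{MM}$ and $X_{iM}$, $i\in J\setminus\{j\}$, are free;
- all other entries are zero.

Taking the orthogonal complement, we find that the dual affine set is given by

$$S_{i^-i^+}=-3S_{ii}\ \ (i\in J),\qquad S_{*h}=0,\qquad S_{MM}=1,\qquad S_{iM}=0\ \ (i\in J\setminus\{j\}).$$

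All other entries of $S$ are free.

Both programs are strictly feasible. To see this, set all off-diagonal entries to zero, except those in the positions $(i^-,i^+)$ and their transposes. Each row contains at most four such positions. Let $\mathring X$ have unit diagonal. Its nonzero off-diagonal entries equal $1/6$, so it is strictly diagonally dominant.

Let $\mathring S_{**}=1$ and $\mathring S_{ii}=18^{\,i^2-M^2}$ for $i\ne*$. After scaling $\mathring S$ to unit diagonal, the entry in position $(i^-,i^+)$ has absolute value $3\cdot18^{-(i^+-i)^2}\le1/6$. Hence $\mathring S\succ0$ as well.

The pair $X^*=e_*e_*^T+e_0e_0^T$, $S^*=e_Me_M^T$ is feasible and complementary, and hence optimal.

### 6.2 Rescaling

For $t>0$ let $D_t$ be the diagonal matrix with entry $t^i$ at each index $i\neq *$ and entry $1$ at $*$. The map

$$T_t(X,S):=\big(D_tXD_t,\ t^{2M}D_t^{-1}SD_t^{-1}\big)$$

preserves $\boldsymbol F$, because $i^-+i^+=2i$. It multiplies $X\bullet S$ by $t^{2M}$. Therefore

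$$\boldsymbol F(t^{2M})=T_t\boldsymbol F(1),\qquad Z(t^{2M})=T_tZ(1).$$

The set $\boldsymbol F(1)$ is compact by strict feasibility.

The map $T_t$ multiplies $\xi$ by $t^h$. It multiplies every other nonconstant entry of $X$ or $S$ by a power of $t$ with exponent at least $2k$. For $S$, note that the only nonconstant entries in column $M$ are in rows $*$, $0$ and $j$. Since $h/(2M)=1/p$ and $k/M=1/q$, the points of $\boldsymbol F(\mu)$, $\mu\le1$, satisfy

$$\xi=O(\mu^{1/p}),\qquad\text{all other entries of } Z-Z^* \text{ are } O(\mu^{1/q}). \tag{14}$$

In particular $Z^*$ is the only solution, and Assumption 1 holds.

A small perturbation of $\mathring Z$ gives a feasible point with $\xi\ne0$. Its images under $T_t$, together with (14), show that $w(\mu)\asymp\mu^{1/p}$. Also $X(\mu)_{kk}=\mu^{1/q}X(1)_{kk}$, so $\rho(\mu)\gtrsim\mu^{1/q}$. By Lemma 2,

$$\operatorname{ord}\tilde\phi=p\qquad\text{and}\qquad q\le\operatorname{ord}\Psi\le p.$$

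This proves the theorem when $p=q$.

### 6.3 Controlling the additional entry

Now let $p>q$, so that $q>3$. Then $h$, $2k$ and $j$ lie strictly between $k$ and $M-k$. By (14) and Lemma 2, it remains to prove

$$|\xi|^q\lesssim\|XS\|\qquad\text{for } Z\in\boldsymbol F\text{ near } Z^*. \tag{15}$$

The zero patterns of rows $*$ and $0$ of $X$, and of column $M$ of $S$, give three identities:

$$(XS)_{*h}=\xi S_{hh}, \tag{16}$$

$$(XS)_{0,2k}=-3S_{kk}+\tfrac16X_{kk}S_{2k,2k}, \tag{17}$$

$$(XS)_{jM}-X_{j0}(XS)_{0M}-X_{j*}(XS)_{*M}=\tfrac16X_{M-k,M-k}-3\big(X_{jj}-X_{j0}^2-X_{j*}^2\big)S_{M-k,M-k}. \tag{18}$$

Suppose that (15) fails. Then there is a sequence of feasible points $Z\to Z^*$ with $\xi\neq0$ and $\|XS\|=o(|\xi|^q)$. For each of these points let

$$t:=\max_{i\in J}\ \max\big\{X_{ii}^{1/(2i)},\ S_{ii}^{1/(2M-2i)}\big\}.$$

Then $t\to0$ and $0<\xi^2\le X_{hh}\le t^{2h}$. The hypothesis $q\ge p-1$ gives $hq\ge2M-h\ge2M-2k$. Hence

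$$\|XS\|=o(t^{2M-2k}). \tag{19}$$

Pass to a subsequence along which the limits

$$x_i:=\lim X_{ii}/t^{2i},\qquad s_i:=\lim S_{ii}/t^{2M-2i}\qquad(i\in J)$$

exist. They lie in $[0,1]$, and at least one of them equals 1. The principal minors of $X$ and $S$ on the index pairs $\{i^-,i^+\}$ give

$$x_i^2\le36\,x_{i-1}x_{i+1},\qquad 9s_i^2\le s_{i-1}s_{i+1}\qquad(k<i<M-k), \tag{20}$$

$$x_k^2\le36\,x_{2k},\qquad 9s_{M-k}^2\le s_j. \tag{21}$$

Dividing (17) and (18) by $t^{2M-2k}$ and using (19), we also get

$$18s_k=x_ks_{2k},\qquad x_{M-k}\le18\,x_js_{M-k}. \tag{22}$$

These relations force $s_h>0$. Indeed, suppose that $s_h=0$. By (20), $s_i=0$ for all $k<i<M-k$, and in particular $s_j=s_{2k}=0$. Then (21) gives $s_{M-k}=0$, and (22) gives $s_k=0$ and $x_{M-k}=0$. Applying (20) downwards from $M-k$ yields $x_i=0$ for all $i>k$. Finally (21) gives $x_k=0$. So all limits vanish, which is impossible.

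From $s_h>0$, identity (16) and $t\ge|\xi|^{1/h}$ we obtain

$$\|XS\|\ge|\xi|S_{hh}\gtrsim|\xi|\,t^{2M-2h}\ge|\xi|^{p-1}\ge|\xi|^q$$

for all late members of the subsequence. This contradicts the choice of the sequence. Thus (15) holds, and Theorem 4 is proved. □

**Discussion:** The construction has $l=M-2k+4$. It realizes $(p,q)=(4,4)$ with $l=6$ and $(5,4)$ with $l=14$. For each rational $p>4$, the gain $p-q$ takes every rational value in $[0,1]$. By Theorem 2, the nonsmooth residual $X-(X-S)_+$ gains a full order on all of these programs.

## 7 Concluding remarks

For strictly feasible semidefinite programs with a unique primal-dual solution, the commutator of Jarre and Rendl gives the best growth order of all $C^4$ regularizers. It restores quadratic growth exactly when strict complementarity holds. It never gains more than one order, and it may gain nothing.

The order also limits descent methods. Let $q>1$ and $F=\tilde\phi+f$ with a $C^4$ regularizer $f$. By Theorem 1 and the proof of Lemma 2, there are points $Z^0\in\boldsymbol A$ at arbitrarily small distances $r>0$ from $Z^*$ with $F(Z^0)\lesssim r^{2q}$. Suppose that each step decreases $F$ by at least $\sigma\|Z^{i+1}-Z^i\|^2$, for a fixed $\sigma>0$. The Cauchy–Schwarz inequality then gives $\|Z^N-Z^0\|^2\le NF(Z^0)/\sigma$. Halving the distance to $Z^*$ therefore takes $N\gtrsim r^{-(2q-2)}$ steps. The conjugate gradient method with exact line search need not satisfy this decrease condition, and we claim no iteration bound for it.

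We have not determined which pairs with $q=3<p\le4$ occur. The argument of Section 6.3 does not cover them, because $j$ and $2k$ are then the endpoints of $J$.
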